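# EXACT TVL1 DEBLURRING OF CARTOON IMAGES WITH MANY CHANNELS UNDER RANDOM IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when channel-coupled total variation (TV) with an $L_1$ fidelity term returns exactly the original $n\times n$ image with $m$ channels from blurry, impulsively corrupted data. The images are piecewise constant, with regions of width at least $\sqrt m$, non-oscillating boundaries, and jumps spread over the channels. The blur may apply any normalized kernel of bounded size to each channel, invertible or not, together with well-conditioned mixing of the channels. Data entries are corrupted independently. For a small constant corruption probability and arbitrary corrupted values, we prove that recovery is exact with high probability once $m\ge C\log n$. For spatially anisotropic coupled TV and separated jumps, the same holds under salt-and-pepper noise of every density below one. No method recovers all such images when $m\le c\log n$, and for within-channel blurs no channel-by-channel method does so for any $m$. For unblurred binary images with well separated jumps, the anisotropic model attains the information-theoretic threshold, including its constant.

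**Key words.** impulsive noise, cross-channel blur, multichannel total variation, exact recovery, sharp threshold

**AMS subject classifications.** 68U10, 65J22, 90C25, 94A08

## 1. Introduction

We study the recovery of an $m$-channel image $\bar u:\Omega\to\mathbb R^m$ on the periodic grid $\Omega=(\mathbb Z/n\mathbb Z)^2$ from the observation

$$f=K\bar u+\omega,\qquad (Ku)(x)=\sum_{b\in\mathbb Z^2}K_b\,u(x-b).\tag{1.1}$$

The matrices $K_b\in\mathbb R^{m\times m}$ describe a known cross-channel blur, and $\omega$ is impulsive noise. Yang, Zhang and Yin [19] gave a fast algorithm for the TVL1 model

$$\min_u\ \Phi(u)\triangleq \mathrm{TV}(u)+\mu\|Ku-f\|_1.\tag{1.2}$$

Let $D_1,D_2$ be the forward differences and $|\cdot|$ the Euclidean norm on $\mathbb R^m$. We consider two choices of TV,

$$\mathrm{TV}_{\rm iso}(u)=\sum_x\big(|D_1u(x)|^2+|D_2u(x)|^2\big)^{1/2},\qquad \mathrm{TV}_{\rm ani}(u)=\sum_x\big(|D_1u(x)|+|D_2u(x)|\big).$$

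The first is the principal model of [19]. The second is anisotropic in space but still couples the channels; see [9].

The analysis in [19] concerns convergence of the algorithm, and the experiments there show good restorations at noise levels up to 60%. Two questions about the model remain. How close is its minimizer to $\bar u$, and what is gained by coupling the channels? We show that, for cartoon images with enough channels, coupling makes the minimizer equal to $\bar u$.

A simple count suggests why. A small feature present in all $m$ channels costs about $\sqrt m$ in TV and is worth about $\mu m$ in fidelity. Impulses of density $p$ at one pixel cost about $\sqrt{pm}$ and are worth about $\mu pm$. A weight between $1/\sqrt m$ and $1/\sqrt{pm}$ should therefore keep the feature and reject the impulses. A proof must overcome three difficulties: common blurs have null frequencies, a large image contains arbitrarily large clusters of impulses, and the window for $\mu$ closes as $p$ grows.

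**1.1. Recovery guarantees under impulsive noise.** Nikolova [15] showed that nonsmooth fidelity terms can fit uncorrupted entries exactly. Exact preservation of noiseless grayscale shapes was studied in [5], and for bar codes, including blurred ones, in [6]. Recovery of piecewise constant images from noiseless or slightly perturbed linear measurements is treated in [7, 13]. For smoothing operators, Hohage and Werner [12] and König, Werner and Hohage [14] proved error bounds that tend to zero with the size of the corrupted set. These results do not give exact recovery at a fixed noise density. Such recovery is known for random measurement matrices [4], even at densities close to one [18], but a blur with a small kernel lacks the properties used there.

**1.2. Coupling of channels.** Many couplings have been proposed and compared numerically; see [9]. Three theoretical results are closest to ours.

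Eldar and Rauhut [10] proved that the failure probability of jointly sparse recovery decays exponentially in the number of channels. They assume noiseless data, random coefficients, and an incoherence-type condition on the measurement matrix. Bleakley and Vert [1] proved that coupled TV locates a single change point of an unblurred one-dimensional signal in Gaussian noise as $m\to\infty$. Robust principal component analysis [3] and its TV-type variant [16] remove a constant fraction of gross errors exactly. They allow no blur and require the rank of the image to be $O(m/\log^2n)$, so they need at least of order $\log^2 n$ channels.

**1.3. Contributions.** Assumption 1 below admits arbitrary normalized kernels of bounded radius with well-conditioned channel mixing. Assumption 2 describes piecewise constant images with regions of width $L$, non-oscillating boundaries, and jumps spread over the channels. The image is deterministic, and its rank is unrestricted. Noise acts independently on the $mn^2$ entries. Let $m_*=\min\{m,L^2\}$.

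1. If $m_*$ is large and the noise density $p$ is below a constant, both models are exact with probability at least $1-mn^2p^{cm_*}$, whatever the corrupted values. For bounded noise, the expected error per entry is $O(p^{cm_*})$, uniformly in $n$ (Theorem 3.3).
2. If $m_*$ is large and the jumps in each row and column are $L$ apart, the anisotropic model is exact with probability at least $1-mn^2e^{-cm_*}$ whenever each sign of the noise has probability bounded below $1/2$. This covers salt-and-pepper noise of every density $p<1$ (Theorem 3.4).
3. No estimator recovers all these images when $m\le c\log n/\log(1/p)$. For within-channel blurs and fixed $p$, channel-by-channel estimators fail for every $m$ (Theorem 4.1).
4. For unblurred binary images with $P$ well separated jumps, the anisotropic model succeeds once each jump involves a fixed fraction of the channels and at least $(2+\epsilon)\log P/\log\frac1{p(2-p)}$ of them. No estimator improves the constant 2 (Theorem 4.2).

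The constants in items 1 and 2 are not explicit. These results concern many-channel data, such as hyperspectral images, and give no guarantee for $m=3$. By item 3, no uniform exact recovery guarantee exists for fixed $m$ and $p$ as $n\to\infty$.

**1.4. Organization.** Section 2 states the assumptions and constructs an optimality certificate. Section 3 proves the recovery theorems. Section 4 gives the lower bound and the sharp threshold, and Section 5 concludes.

## 2. Basic estimates and optimality

An *entry* is a pair $(x,i)$ of a pixel and a channel. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ run over all components of an array, and $\|\cdot\|_{1,S}$ runs over a set $S$ of entries. On $\mathbb R^m$ we write $|\cdot|_1$ and $|\cdot|_\infty$. For an edge $e=(x,x+\mathbf e_j)$, let $D_eu=D_ju(x)$.

An edge is a *jump* if $D_e\bar u\ne0$. For $\mathrm{TV}_{\rm ani}$, all other edges are *flat*. For $\mathrm{TV}_{\rm iso}$, the two edges starting at $x$ are flat if $\bar u$ is constant on the stencil $\{x,x+\mathbf e_1,x+\mathbf e_2\}$. We fix an integer $R\ge1$ and numbers $\kappa\ge1$, $\rho\ge4$, and we write

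$$\mu=\nu/\sqrt m,\qquad \Gamma(h)=\sqrt m\,\big(\Phi(\bar u+h)-\Phi(\bar u)\big).$$

### 2.1. Blurs and images

**Assumption 1.** We have $K_b=0$ for $|b|_\infty>R$, and $\sum_b\max\{\|K_b\|_{1\to1},\|K_b\|_{2\to2}\}\le\kappa$. There are a matrix $W$ with $\|W^{\pm1}\|_{1\to1}\le\kappa$ and real kernels $k_1,\dots,k_m$ supported in $[-R,R]^2$, with $\sum_bk_i(b)=1$ and $\|k_i\|_1\le\kappa$, such that

$$\sum_i\|k_i*(Wh)_i\|_1\le\kappa\|Kh\|_1\quad\text{for all }h.\tag{2.1}$$

The main example is $K=W'\operatorname{diag}(k_1,\dots,k_m)W$ with arbitrary nonnegative kernels of sum one. Then $\kappa$ depends only on $R$ and on the norms of $W,W'$ and their inverses. The mixture of average, Gaussian and motion blurs tested in [19] has this form. Notice that $K$ need not be injective.

**Assumption 2.** For an integer $1\le L\le n$, the following hold.

(a) $|D_e\bar u|_\infty\le\rho|D_e\bar u|/\sqrt m$ for every edge $e$.

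(b) For every pixel $x$ and every $a\in\mathbb Z^2$ with $0<|a|_\infty\le2R$, the sequence $\bar u(x+ta)$, $t=0,\dots,L$, changes value at most $\rho$ times.

(c) Every pixel on a non-flat edge starts a walk of $L$ pixels along flat edges. Together, these walks visit no pixel more than $\rho$ times.

We call $\bar u$ *$L$-separated* if any two jumps along the same row or column are at least $L$ apart. For $\mathrm{TV}_{\rm ani}$ this implies (c), by walking straight away from each jump. Checkerboards with cells of side $L$ are $L$-separated, so corners and junctions can occur.

For curved examples, sample a fixed piecewise constant image whose boundaries are finitely many disjoint closed analytic curves and whose jumps satisfy (a). Then (b) holds with $L$ a small multiple of $n$ and $\rho$ independent of $n$. For $\mathrm{TV}_{\rm ani}$, condition (c) follows by walking in the axis direction closest to the inner normal. For $\mathrm{TV}_{\rm iso}$, it follows if every pixel lies in a stencil on which $\bar u$ is constant: translate that stencil repeatedly by the vector from its outermost to its innermost vertex. The isotropic condition does exclude some pixels, such as the upper right corner of an axis-parallel square, which lies on no flat edge.

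### 2.2. Three inequalities

Let $\Lambda\ge1$ be a constant to be chosen, let $s=\min\{\sqrt m,L/\Lambda\}$, and suppose $s\ge1$. Define

$$N(v)=\max\{\langle y,v\rangle:\ |y|\le\sqrt m,\ |y|_\infty\le s\},$$

$$V(h)=\sum_eN(D_eh),\qquad T(h)=\sqrt m\sum_{e\text{ flat}}|D_eh|.$$

The norm $N$ is monotone in the moduli of the components, and

$$|v|_1\le N(v)\le\min\{\sqrt m|v|,\ s|v|_1\}.$$

Hence $\|Dh\|_1\le V(h)$, and taking entrywise absolute values does not increase $V$.

**Proposition 2.1.** *Under Assumptions 1 and 2, with $C_1=\max\{1+8\rho,\kappa^3R\}$, every $h$ satisfies*

$$V(Kh)\le\kappa V(h),\qquad T(h)\ge\frac{V(h)}{C_1}-\frac{\|h\|_1}{\Lambda},\qquad \|h\|_1\le C_1\big(\|Kh\|_1+V(h)\big).\tag{2.2}$$

*Proof.* By duality, $N(K_bv)\le\max\{\|K_b\|_{1\to1},\|K_b\|_{2\to2}\}N(v)$. This gives the first inequality.

Along a walk $x_0,\dots,x_{L-1}$ from (c),

$$N(h(x_0))\le\frac1L\sum_tN(h(x_t))+\sum_tN\big(h(x_{t+1})-h(x_t)\big).$$

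Each pixel lies on four edges, and each flat edge is traversed at most $2\rho$ times. The non-flat edges therefore contribute at most $4\rho(s/L)\|h\|_1+8\rho T(h)$ to $V(h)$. The flat edges contribute at most $T(h)$. This proves the second inequality.

Finally, $\|v-k_i*v\|_1\le\kappa R\|Dv\|_1$ for scalar $v$, because $k_i$ has sum one. By (2.1),

$$\|h\|_1\le\kappa\|Wh\|_1\le\kappa^2\|Kh\|_1+\kappa^3R\|Dh\|_1.\qquad\square$$

### 2.3. Division by a blurring kernel

A kernel with null frequencies has no bounded inverse. We show that functions with little variation along lattice lines can nevertheless be divided by it, up to a small remainder. For bounded $\zeta:\mathbb Z^2\to\mathbb R$, let

$$[\zeta]_L=\sup_{x,\ 0<|a|_\infty\le2R}\ \sum_{t=0}^{L-1}\big|\zeta(x+(t+1)a)-\zeta(x+ta)\big|.$$

This quantity is nondecreasing in $L$. The proof combines the localization used in Wiener's lemma with van der Corput's estimate [17, Chapter VIII].

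**Lemma 2.2.** *For each $\theta>0$ there are $C$ and $L$, depending only on $\theta,R,\kappa$, with the following property. Let $k$ be a real kernel supported in $[-R,R]^2$ with sum one and $\|k\|_1\le\kappa$. Then every bounded $\zeta$ can be written as*

$$\zeta=k*\lambda+r,\qquad\|\lambda\|_\infty\le C\|\zeta\|_\infty,\qquad\|r\|_\infty\le\theta[\zeta]_L,$$

*where $\lambda$ and $r$ have all the periods of $\zeta$.*

*Proof.* For a smooth function $E$ on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, let $\check E$ be the summable kernel with symbol $E$. Call a compact set $X\subset\mathbb T^2$ *negligible* if, for each $\theta>0$, there are $L$ and a smooth $E$ equal to one near $X$ such that

$$\|\check E*\zeta\|_\infty\le\theta[\zeta]_L\quad\text{for all bounded }\zeta.$$

We show that the zero set $Z$ of the symbol $\hat k$ is negligible. Note that $0\notin Z$.

*Step 1: gluing.* Suppose that $X$ is compact, $X_1$ is negligible, and every compact subset of $X\setminus X_1$ is negligible. Choose $E_1$ for $X_1$ with tolerance $\theta/2$, equal to one on an open set $U\supset X_1$. Choose $E_2$ for $X\setminus U$ with tolerance $\theta/(2+2\|\check E_1\|_1)$. The function $E_1+(1-E_1)E_2$ shows that $X$ is negligible. In particular, finite unions of negligible sets are negligible.

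*Step 2: lines.* Let $X=\{\xi:a\cdot\xi\equiv t_0\}$, where $0<|a|_\infty\le2R$ and $t_0\not\equiv0$ modulo $2\pi$. Fix $\varphi\in C_c^\infty(-1,1)$ equal to one near zero, and let $E$ be the periodization of $\varphi((a\cdot\xi-t_0)/\epsilon)$. The kernel $\check E$ is supported on $\mathbb Za$, with $|\check E(ta)|\le C\epsilon(1+\epsilon|t|)^{-2}$.

For small $\epsilon$ we have $E=F\,E\,(e^{\mathrm ia\cdot\xi}-1)$, with $F$ smooth and independent of $\epsilon$. The last factor is the symbol of the difference in direction $a$. Summing in blocks of length $L=\lceil1/\epsilon\rceil$ gives $\|\check E*\zeta\|_\infty\le C\epsilon[\zeta]_L$. Thus $X$ is negligible. Taking $a=\mathbf e_1$ or $\mathbf e_2$ shows that every nonzero point is negligible.

*Step 3: curved arcs.* Let a smooth arc have nonzero curvature at $\xi^0\ne0$. After exchanging coordinates if necessary, it is locally a graph $\xi_2=g(\xi_1)$ with $g''\ne0$. Let $\psi$ be a cutoff of small support equal to one near $\xi_1^0$, and put $E=\psi(\xi_1)\varphi((\xi_2-g(\xi_1))/\epsilon)$. Then

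$$\check E(x)=\frac{\epsilon}{4\pi^2}\int\varphi(t)e^{\mathrm i\epsilon x_2t}\,dt\int\psi(t)e^{\mathrm i(x_1t+x_2g(t))}\,dt.$$

If $|x_1|\le(1+2\max|g'|)|x_2|$, the first integral is $O((1+\epsilon|x|)^{-3})$, and the second is $O((1+|x|)^{-1/2})$ by van der Corput's estimate. Otherwise, integration by parts bounds the second by $O((1+|x|)^{-4})$. In both cases,

$$|\check E(x)|\le C\epsilon(1+|x|)^{-1/2}(1+\epsilon|x|)^{-3}.$$

Choose $j$ with $\xi_j^0\not\equiv0$, and write $E=F\,E\,(e^{\mathrm i\xi_j}-1)$ as before. The sum of $|D_j\zeta|$ over a square of side $\ell$ is at most $\ell(1+\ell/L)[\zeta]_L$. With $L=\lceil1/\epsilon\rceil$, summation over dyadic $\ell$ gives

$$\|\check E*\zeta\|_\infty\le C\epsilon\sum_{\ell=1,2,4,\dots}\ell^{1/2}(1+\epsilon\ell)^{-2}\,[\zeta]_L\le C\sqrt\epsilon\,[\zeta]_L.$$

So $\xi^0$ has a negligible neighborhood within the arc.

*Step 4: the zero set.* In the variables $(\cos\xi_j,\sin\xi_j)$, the set $Z$ is algebraic of dimension at most one. It is therefore a finite union of points and embedded analytic arcs, each with finitely many limit points outside itself [2, Sections 2.8–2.9].

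On an arc that is not straight, the curvature has finitely many zeros in each compact subset. By Steps 1–3, such compact subsets are negligible, and hence so is the closure of the arc.

On a straight arc, $\hat k(\xi^0+tv)=0$ for an interval of $t$, and hence for all $t$. By linear independence of exponentials, two points of $\operatorname{supp}k$ have the same inner product with $v$. Thus $v$ is orthogonal to a primitive integer vector $a$ with $|a|_\infty\le2R$. The line $\xi^0+\mathbb Rv$ projects onto the whole set $\{a\cdot\xi\equiv a\cdot\xi^0\}$. This set lies in $Z$, so it misses the origin, and Step 2 applies. It follows that $Z$ is negligible.

*Step 5: uniformity.* Choose $E$ and $L$ for $Z$ and $\theta$. For all admissible kernels $k'$ close to $k$, the function $G=(1-E)/\widehat{k'}$, set to zero where $E=1$, is smooth with uniformly bounded derivatives. Hence $\|\check G\|_1$ is uniformly bounded. Take $\lambda=\operatorname{Re}(\check G*\zeta)$ and $r=\operatorname{Re}(\check E*\zeta)$. The admissible kernels form a compact set, so finitely many such neighborhoods cover it. $\square$

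### 2.4. An optimality certificate

Define an edge field $z$ by $z(e)=0$ on flat edges and, on other edges $e=(x,x+\mathbf e_j)$, by

$$z(e)=\frac{\sqrt m\,D_e\bar u}{(|D_1\bar u(x)|^2+|D_2\bar u(x)|^2)^{1/2}}\quad\text{or}\quad z(e)=\frac{\sqrt m\,D_e\bar u}{|D_e\bar u|},$$

for $\mathrm{TV}_{\rm iso}$ and $\mathrm{TV}_{\rm ani}$ respectively. Convexity gives

$$\sqrt m\,\big(\mathrm{TV}(\bar u+h)-\mathrm{TV}(\bar u)\big)\ge\langle z,Dh\rangle+\tfrac12T(h).\tag{2.3}$$

For $\mathrm{TV}_{\rm ani}$, the factor $\frac12$ can be replaced by one.

**Proposition 2.3.** *There are $C_2\ge1$ and $L_1$, depending only on $R,\kappa,\rho$, such that under Assumptions 1 and 2 with $L\ge L_1$ there exist $\lambda$ and $r$ satisfying*

$$\langle z,Dh\rangle=\langle\lambda,Kh\rangle+\langle r,Dh\rangle\ \text{ for all }h,\qquad\|\lambda\|_\infty\le C_2,\qquad\|r\|_\infty\le\frac1{8C_1}.\tag{2.4}$$

*Proof.* By (a), $\|z\|_\infty\le\rho$. The values of $z$ on the edges starting at $x$ depend only on the three values of $\bar u$ on the stencil of $x$. By (b), each scalar component of $z$ has $[\,\cdot\,]_L\le6\rho^2$. Hence each component $\zeta_{j,i}$ of $W^{-\top}z$, for direction $j$ and channel $i$, satisfies $\|\zeta_{j,i}\|_\infty\le\kappa\rho$ and $[\zeta_{j,i}]_L\le6\kappa\rho^2$.

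Apply Lemma 2.2 to $\zeta_{j,i}$ and the reflection of $k_i$, with $\theta=1/(48\kappa^2\rho^2C_1)$. Denoting the resulting functions by $\tilde\lambda_{j,i}$ and $\tilde r_{j,i}$, we get

$$\langle z,Dh\rangle=\sum_{j,i}\big\langle\tilde\lambda_{j,i},\,D_j(k_i*(Wh)_i)\big\rangle+\langle W^\top\tilde r,Dh\rangle.$$

The field $r=W^\top\tilde r$ obeys the required bound. By (2.1), the sum is at most $C_2\|Kh\|_1$ in modulus. By the Hahn–Banach theorem, it equals $\langle\lambda,Kh\rangle$ for some $\lambda$ with $\|\lambda\|_\infty\le C_2$. $\square$

## 3. Recovery analysis

### 3.1. A multiscale bound for the noise

Controlling impulses through their local density goes back to Donoho and Logan [8]. Here a single scale would not suffice, since every channel has large clusters somewhere. We choose the scale separately in each channel by a Calderón–Zygmund stopping rule [17, Chapter I]. Coupling helps because, at a given pixel, few channels need a large scale.

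For $2^j\le n$, cut $\{0,\dots,n-1\}$ into consecutive intervals of length $2^j$, attaching any remainder to the last one. Products of these intervals are the *cells of level $j$*. Their sides lie in $[2^j,2^{j+1})$, the partitions are nested, and a cell has at most nine children. We write $g_Q$ for the mean of $g$ over a cell $Q$. Averaging along rows and then columns shows that, for scalar $g$ and a cell of level $j$,

$$\sum_{x\in Q}|g(x)-g_Q|\le2^{j+1}\sum_{e\subset Q}|D_eg|.\tag{3.1}$$

**Lemma 3.1.** *Let $\alpha>0$, $0<\epsilon\le1$, $0<q<1$ and an integer $j_0\ge0$ satisfy*

$$q^{4^{j_0}/2}\le\min\{\tfrac12,\ 10^{-4}\epsilon^2\log(1/q)\},\qquad\epsilon s\ge2^{j_0+2}.\tag{3.2}$$

*Let $\eta$ be a random image with independent channels, constant on cells of level $j_0$, with $\|\eta\|_\infty\le2$. Suppose that $\mathbb P(|(\eta_i)_Q|>\alpha)\le q^{|Q|}$ for every channel $i$ and every cell $Q$ of level at least $j_0$. Then there is a set $B$ of entries, determined by $\eta$, that contains any given entry with probability at most $s^2q^{\epsilon^2s^2/256}$ and satisfies*

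$$\Big|\sum_{(x,i)\notin B}\eta_i(x)g_i(x)\Big|\le\alpha\|g\|_1+\epsilon V(g)\quad\text{for all }g.\tag{3.3}$$

*Proof.* Let $J\ge j_0$ be the largest integer with $2^{J+2}\le\epsilon s$, and call the cells of level $J$ *top cells*. A cell is *heavy* in channel $i$ if $|(\eta_i)_Q|>\alpha$. The *stopping cells* of channel $i$ are the maximal cells among those of levels $j_0+1,\dots,J$ that have a heavy child. Put $Y_i(x)=2^{j+2}$ if $x$ lies in a stopping cell of level $j$, and $Y_i(x)=0$ if it lies in none. Then $|Y(x)|_\infty\le\epsilon s$.

Put $(x,i)$ in $B$ if the top cell containing $x$ is heavy in channel $i$, or if it contains a pixel $x'$ with $|Y(x')|>\epsilon\sqrt m$.

Consider a channel $i$ and a top cell whose entries in that channel are not in $B$. By maximality, no stopping cell inside it is heavy. On a stopping cell $Q$ of level $j$, split $g_i$ into its mean and the remainder. By (3.1),

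$$\Big|\sum_Q\eta_ig_i\Big|\le\alpha\sum_Q|g_i|+2^{j+2}\sum_{e\subset Q}|D_eg_i|.$$

The cells of level $j_0$ outside the stopping cells are not heavy either, so $|\eta_i|\le\alpha$ on them. Now sum over cells and channels. An edge starting at $x$ contributes only if $|Y(x)|\le\epsilon\sqrt m$, and then its contribution is at most $\sum_iY_i(x)|D_eg_i|\le\epsilon N(D_eg)$. This proves (3.3).

For fixed $x$, the variables $Y_i(x)$ are independent, and $\mathbb P(Y_i(x)=2^{j+2})\le9q^{4^{j-1}}$. With $t=\log(1/q)/128$, condition (3.2) gives

$$\mathbb E\,e^{tY_i(x)^2}\le1+9\sum_{j>j_0}q^{4^{j-1}/2}\le1+18q^{4^{j_0}/2}\le e^{t\epsilon^2/2}.$$

By Markov's inequality, $\mathbb P(|Y(x)|>\epsilon\sqrt m)\le q^{\epsilon^2m/256}$. A top cell has between $\epsilon^2s^2/64$ and $s^2/4$ pixels, and $16\le s^2\le m$. Hence

$$\mathbb P((x,i)\in B)\le q^{\epsilon^2s^2/64}+\tfrac14s^2q^{\epsilon^2s^2/256}\le s^2q^{\epsilon^2s^2/256}.\qquad\square$$

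**Lemma 3.2.** *For $\alpha>0$ and $0<\epsilon\le1$ there are $M\ge1$ and $c>0$, depending only on $\alpha,\epsilon$, with the following property. Let $s\ge M$, and let $\eta$ have independent mean-zero entries with $\|\eta\|_\infty\le2$. Then there is an edge field $y$ with $\|y\|_\infty\le M$, whose $i$th channel is a fixed linear function of $\eta_i$, such that with probability at least $1-mn^2e^{-cs^2}$,*

$$|\langle\eta,g\rangle-\langle y,Dg\rangle|\le\alpha\|g\|_1+\epsilon V(g)\quad\text{for all }g.$$

*Proof.* Let $q=e^{-\alpha^2/16}$. Choose $j_0$ so that $q^{4^{j_0}}\le\frac12$ and the first condition in (3.2) holds. Let $\bar\eta$ be obtained by averaging $\eta$ over cells of level $j_0$. On each such cell, $\eta-\bar\eta$ has sum zero. It therefore equals $D^\top y$ for a unique field $y$ on a fixed spanning tree of the cell, and $\|y\|_\infty\le4^{j_0+2}$.

For cells of level at least $j_0$, Hoeffding's inequality gives $\mathbb P(|(\eta_i)_Q|>\alpha)\le2q^{2|Q|}\le q^{|Q|}$. Apply Lemma 3.1 to $\bar\eta$. For large $M$, a union bound shows that $B$ is empty with the stated probability. $\square$

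### 3.2. Impulses with arbitrary values

In the next theorem only the positions of the impulses are random. Their values may be chosen after the positions are known.

**Theorem 3.3** (Exact and stable recovery). *There is $\nu_0=\nu_0(R,\kappa,\rho)$ such that, for every $\nu\ge\nu_0$, there are positive constants $p_0,m_0,c,C$, depending only on $R,\kappa,\rho,\nu$, for which the following holds with either TV.*

*Let Assumptions 1 and 2 hold, with $m_*=\min\{m,L^2\}\ge m_0$, and let $\mu=\nu/\sqrt m$. Let $S$ contain each entry independently with probability at most $p\le p_0$. Then there is a set $B$, determined by $S$, that contains any given entry with probability at most $p^{cm_*}$ and satisfies*

$$\|u-\bar u\|_1\le C\Big(\sqrt m\,\big(\Phi(u)-\Phi(\bar u)\big)+2\nu\|\omega\|_{1,S^c\cup B}\Big)\quad\text{for all }u\text{ and }\omega.\tag{3.4}$$

*In particular:*

1. *With probability at least $1-mn^2p^{cm_*}$, the image $\bar u$ is the unique solution of (1.2) for every $\omega$ supported in $S$.*
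2. *If $\omega$ is supported in $S$ and $\|\omega\|_\infty\le1$, any solution $\hat u$ satisfies $\mathbb E\|\hat u-\bar u\|_1/(mn^2)\le2\nu Cp^{cm_*}$.*

*Proof.* Set

$$\nu_0=2C_2+2,\qquad\epsilon=\frac1{16\nu\kappa C_1},\qquad\Lambda=4C_1^2.$$

Since $s\ge\sqrt{m_*}/\Lambda$, a large $m_0$ ensures that $L\ge L_1$ and $\epsilon s\ge4$.

Apply Lemma 3.1 to $\eta=1_S$ with $\alpha=\frac14$, $j_0=0$ and $q=2p^{1/4}$. The tail hypothesis follows from a union bound over subsets of $Q$, and (3.2) holds for small $p_0$. After decreasing $p_0$, an entry lies in $B$ with probability at most

$$\big(2q^{\epsilon^2/256}\big)^{s^2}\le p^{\epsilon^2s^2/2048}\le p^{cm_*}.$$

Let $h=u-\bar u$ and $g=Kh$. The triangle inequality, followed by (3.3) for the entrywise modulus of $g$, gives

$$\begin{aligned}\|g-\omega\|_1-\|\omega\|_1&\ge\|g\|_1-2\|g\|_{1,S\setminus B}-2\|\omega\|_{1,S^c\cup B}\\&\ge\tfrac12\|g\|_1-2\epsilon\kappa V(h)-2\|\omega\|_{1,S^c\cup B}.\end{aligned}$$

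Combining this with (2.2)–(2.4), we obtain

$$\begin{aligned}\Gamma(h)+2\nu\|\omega\|_{1,S^c\cup B}&\ge\tfrac12T(h)-\frac{V(h)}{4C_1}+\Big(\frac\nu2-C_2\Big)\|g\|_1\\&\ge\frac{V(h)+\|g\|_1}{4C_1}-\frac{\|h\|_1}{2\Lambda}\ \ge\ \frac{\|h\|_1}{8C_1^2}.\end{aligned}$$

This is (3.4). Assertion 1 holds on the event that $B$ is empty. Assertion 2 follows from $\Phi(\hat u)\le\Phi(\bar u)$ and $\mathbb E|B|\le mn^2p^{cm_*}$. $\square$

Estimate (3.4) also covers small dense noise, and images that are only close to $\bar u$, since both can be included in $\omega$. The error is linear in these perturbations even when $K$ is singular.

The estimate also applies to the penalized problem solved in [19]. With penalty parameters $\beta$ and $\gamma$, eliminating the auxiliary variables gives an objective between $\Phi-n^2/(2\beta)-\mu mn^2/(2\gamma)$ and $\Phi$. When $B$ is empty and $\omega$ is supported in $S$, its minimizers therefore have error $O(1/(\beta\sqrt m)+1/\gamma)$ per entry, independently of $n$.

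### 3.3. Dense noise

For large $p$, the count in the introduction leaves no admissible weight. The next proof uses cancellation across the channels instead. The field that balances the noise is nearly orthogonal in $\mathbb R^m$ to the jumps of the image. It enlarges the certificate only to order $\nu^2$, while the uncorrupted entries provide a margin of order $\nu$.

**Theorem 3.4** (Dense noise). *Let $0<\delta\le1$. There is $\nu_1=\nu_1(R,\kappa,\rho,\delta)>0$ such that, for every $0<\nu\le\nu_1$, there are positive constants $m_0,c$, depending only on $R,\kappa,\rho,\delta,\nu$, for which the following holds with $\mathrm{TV}_{\rm ani}$ and $\mu=\nu/\sqrt m$.*

*Let Assumptions 1 and 2 hold with $m_*\ge m_0$, and let $\bar u$ be $L$-separated. Let the entries of $\omega$ be independent, with*

$$\mathbb P(\omega_i(x)>0)\le\frac{1-\delta}2,\qquad\mathbb P(\omega_i(x)<0)\le\frac{1-\delta}2.\tag{3.5}$$

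*Then $\bar u$ is the unique solution of (1.2) with probability at least $1-mn^2e^{-cm_*}$.*

*Proof.* The constant $\Lambda$ is fixed at the end, followed by $m_0$. No constant chosen before then depends on $\Lambda$.

Let $A$ be the set of entries with $\omega=0$. Define entrywise $\sigma=-\operatorname{sgn}\omega$ and $\pi=\mathbb P(\omega=0)$. By (3.5), $\pi\ge\delta+|\mathbb E\sigma|$. For $g=Kh$ we have, entrywise,

$$|g-\omega|-|\omega|\ge\sigma g+1_A|g|.\tag{3.6}$$

*Step 1: centering.* Take $\lambda$ and $r$ from (2.4), and put

$$\tau=\frac{\delta}{2C_2},\qquad t=\tau\nu,\qquad\psi=-\frac{\tau\lambda+\mathbb E\sigma}{\pi},\qquad\eta=\sigma+1_A\psi+\tau\lambda.$$

Then $\|\psi\|_\infty\le1-\delta/2$. The entries of $\eta$ are independent, have mean zero, and are bounded by 2. Use $|g|\ge\psi g+\frac\delta2|g|$ in (3.6). Together with the anisotropic form of (2.3) and with (2.4), this gives

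$$\Gamma(h)\ge T(h)+(1-t)\langle z,Dh\rangle-\frac{tV(h)}{8C_1}+\nu\langle\eta,g\rangle+\frac{\nu\delta}2\|g\|_{1,A}.\tag{3.7}$$

*Step 2: the random terms.* Apply Lemma 3.2 to $1_A-\pi$ with $\alpha=\delta/2$ and $\epsilon=1$, and test it on the entrywise modulus of $g$. On the resulting event,

$$\|g\|_{1,A}\ge\frac\delta2\|g\|_1-C_3V(h),\tag{3.8}$$

where $C_3=C_3(\kappa,\delta)$. Let $\chi=\min\{\delta/2,\ \tau/(32C_1C_3)\}$.

Next apply Lemma 3.2 to $\eta$ with $\alpha=\chi\delta/4$ and $\epsilon=\tau/(32\kappa C_1)$, obtaining $M$ and $y$. Put $w(e)=\sum_bK_b^\top y(e+b)$. Then $\|w\|_\infty\le\kappa M$, and on the resulting event,

$$\langle\eta,g\rangle\ge\langle w,Dh\rangle-\frac{\chi\delta}4\|g\|_1-\frac{\tau V(h)}{32C_1}.\tag{3.9}$$

We set $\nu_1=\tau/(16\kappa^2M^2)$. In particular, $t\le1$.

*Step 3: near orthogonality.* For edges $e$ and $e'$,

$$\langle z(e'),w(e)\rangle=\sum_i\sum_b\big(K_bz(e')\big)_i\,y_i(e+b).$$

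The terms indexed by $i$ are independent and have mean zero. They are bounded by $Ma_i$, where $a_i=\sum_b|(K_bz(e'))_i|$ and $\sum_ia_i^2\le\kappa^2m$. By Hoeffding's inequality,

$$|\langle z(e'),w(e)\rangle|\le\tau m/16\tag{3.10}$$

except with probability $2\exp(-\tau^2m/(512\kappa^2M^2))$. We require (3.10) when $e=e'$ is a jump, and when $e$ is flat and $e'$ is the nearest jump on either side along its row or column. There are at most $4n^2$ such pairs.

*Step 4: interpolation between jumps.* Let $v=(1-t)z+\nu w$, so that $\|v\|_\infty\le\rho+1$. Along each row and column, let $\tilde v$ interpolate linearly the values of $v$ at the jumps. On lines without jumps, let $\tilde v=0$. Since $\bar u$ is $L$-separated, summation by parts gives

$$|\langle\tilde v,Dh\rangle|\le\frac{4(\rho+1)}L\|h\|_1.$$

The field $\tilde v-v$ vanishes at the jumps. At a flat edge $e$ between two jumps, it is a convex combination of two vectors of the form $(1-t)z(e')+\nu(w(e')-w(e))$. By (3.10) and the choice of $\nu_1$, each has squared norm at most

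$$m\big((1-t)^2+t/4+4\nu^2\kappa^2M^2\big)\le m(1-t/2)\le m(1-t/4)^2.$$

On a line without jumps, $|\tilde v-v|^2\le\nu^2\kappa^2M^2m$ obeys the same bound. Therefore

$$T(h)+\langle v,Dh\rangle\ge\frac t4T(h)-\frac{4(\rho+1)}L\|h\|_1.\tag{3.11}$$

*Step 5: conclusion.* In (3.7), replace the coefficient $\delta/2$ by $\chi$, and insert (3.8), (3.9) and (3.11). Using (2.2) and $L\ge\Lambda$, we find

$$\frac{\Gamma(h)}\nu\ge\frac{\tau V(h)}{16C_1}+\frac{\chi\delta}4\|Kh\|_1-\Big(1+\frac{4(\rho+1)}\nu\Big)\frac{\|h\|_1}\Lambda.$$

By the last inequality in (2.2), we can fix $\Lambda$ so that the right side is positive for all $h\ne0$. Then choose $m_0$ so that $L\ge\max\{L_1,\Lambda\}$ and both uses of Lemma 3.2 are valid. Since $s^2\ge m_*/\Lambda^2$, the exceptional events have total probability at most $mn^2e^{-cm_*}$, after enlarging $m_0$ if necessary. $\square$

Suppose that $K\bar u$ takes values in $[0,1]$. Salt-and-pepper noise of density $p$, with both values equally likely, satisfies (3.5) with $\delta=1-p$. For uniform random-valued noise, the condition at an entry of blurred intensity $a$ reads $p\max\{a,1-a\}\le(1-\delta)/2$. This is consistent with the observation in [19] that random-valued noise is harder to remove.

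The level $\frac12$ in (3.5) cannot be raised. By (2.1), $K$ is invertible on constant images. If more than half of the noise entries in one channel are positive, adding a suitable small constant image to $\bar u$ therefore decreases $\Phi$.

## 4. Sharpness results

Both lower bounds use the following *stripe family*. Given positive integers $H,M$ with $2M\mid n$ and a color $v\in\mathbb R^m$, let $\ell(x)=x_1+Hx_2\bmod2M$. Give $x$ the color $v$ if $1\le\ell(x)\le M$, and the color $0$ if $M<\ell(x)<2M$. Each of the $n^2/(2M)$ pixels with $\ell(x)=0$ is *free* and may have either color.

### 4.1. The number of channels

**Theorem 4.1** (Lower bound). *Let $K_b=0$ for $|b|_\infty>R$. Take $H=2R+1$, $M\ge4H^2L$ with $2M\mid n$, and $v=(1,\dots,1)$. Every image in the stripe family is $L$-separated and satisfies Assumption 2 with $\rho=4$, for either TV.*

*Let each entry of $K\bar u$ be overwritten, independently with probability $p$, by an independent draw from a fixed distribution. If $\bar u$ is uniform on the family, every estimator $\hat u$ satisfies*

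$$\mathbb P(\hat u=\bar u)\le\exp\big(-\tfrac12np^{mH^2}\big),\qquad\frac{\mathbb E\|\hat u-\bar u\|_1}{mn^2}\ge\frac{p^{mH^2}}{4M}.$$

*Proof.* Condition (a) is clear. If $0<|a|_\infty\le2R$, then $0<|a_1+Ha_2|<H^2$. In $L$ steps along $a$, the value of $\ell$ thus moves strictly monotonically, by less than $M/4$, and the color changes at most once. This gives (b) and separation.

For (c) in the isotropic case, pixels on non-flat edges have $\ell$ within $H$ of $0$ or $M$. Each column contains at most three of them per stripe boundary. Let each walk vertically into its own stripe. The stencils used are constant, and walks from different boundaries do not meet. This proves (c).

The bound on $a_1+Ha_2$ also shows that the squares $x+[-R,R]^2$ around free pixels are disjoint. Reveal the overwritten positions to the estimator. The colors of the free pixels are then independent given the data. Independently for each free pixel, all $mH^2$ entries of its square are overwritten with probability $p^{mH^2}$. In that case both colors remain equally likely, and the conditional expected error at the pixel is at least $m/2$. There are $n^2/(2M)\ge n$ free pixels, and both bounds follow. $\square$

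Fix $p\le p_0$, and let $\sqrt m\le L$ with $L$ as in Theorem 4.1. Theorems 3.3 and 4.1 show that the number of channels needed for exact recovery is of order $\log n/\log(1/p)$, both for TVL1 and for the best estimator.

Suppose now that $K$ acts within channels, and that each channel is estimated from its own data. Theorem 4.1 with $m=1$ bounds the success probability by $\exp(-\frac12np^{H^2})$, however many channels there are. This applies to TVL1 with the uncoupled regularizer $\|Du\|_1$ and any weight.

### 4.2. The exact threshold for binary images

Without blur we can identify the constant. A convex relaxation is known to attain an exact threshold of this kind in community detection [11].

Let $\mathcal B(L,d,P)$ consist of the $L$-separated images with values in $\{0,1\}^m$ that have at most $P$ jumps, each with at least $d$ nonzero components. Let $K=I$, and let each entry be overwritten, independently with probability $p$, by a fair bit. Define

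$$d_*=\frac{2\log P}{\log\frac1{p(2-p)}}.$$

**Theorem 4.2** (Sharp threshold). *Fix $p,\epsilon\in(0,1)$. Consider parameters with $n,P\to\infty$, $m/\rho^2\le d\le m$, $L\le n$ and $L/\log(mn)\to\infty$.*

1. *Let $d\ge(1+\epsilon)d_*$, and choose $\nu$ with $\nu L\to\infty$ and $\nu\log(mn)\to0$. Then, with probability tending to one uniformly over $\bar u\in\mathcal B(L,d,P)$, the image $\bar u$ is the unique solution of (1.2) with $\mathrm{TV}_{\rm ani}$ and $\mu=\nu/\sqrt m$.*
2. *Let $d\le(1-\epsilon)d_*$, and let $P=2n^2/M$ for an integer $M>L$ with $2M\mid n$. Then the worst-case success probability of every estimator on $\mathcal B(L,d,P)$ tends to zero.*

*Proof.* We begin with assertion 1. With $\sigma$ and $A$ as in (3.6), put $\nu'=\nu/2$ and

$$\phi_{x,i}(t)=\sigma_i(x)t+1_A(x,i)|t|,\qquad\phi_x(v)=\sum_i\phi_{x,i}(v_i).$$

Cut each row and column at its jumps into runs of constant color. Each pixel lies in two runs. Number the pixels of a run $1,\dots,\ell$, and let $a,a'$ be the color differences into the run at its two ends, scaled to norm $\sqrt m$. By convexity, $\Gamma(h)$ is at least the sum over all runs of

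$$Q(h)=\sqrt m\sum_{x=1}^{\ell-1}|h(x+1)-h(x)|+\langle a,h(1)\rangle+\langle a',h(\ell)\rangle+\nu'\sum_{x=1}^\ell\phi_x(h(x)).$$

A line without jumps counts as one run, with one edge dropped and $a=a'=0$. It suffices to show that $Q(h)>0$ whenever $h$ does not vanish on the run.

*The ends of a run.* Put $\lambda_i(x)=\sigma_i(x)-1_A(x,i)\operatorname{sgn}a_i$, so that $\phi_x(v)\ge\langle\lambda(x),v\rangle$. Let $d'\ge d$ be the number of nonzero components of $a$. In these channels, the votes $-\lambda_i(x)\operatorname{sgn}a_i$ are independent. Each equals $-1$ with probability $p/2$, and $1$ otherwise.

Let $e^{2t}=(2-p)/p$. By Chernoff's bound, a sum of $k$ votes is at most $\theta k$ with probability at most $\varrho^k$, where $\varrho=e^{t\theta}\sqrt{p(2-p)}$. Fix $\theta=\theta(p,\epsilon)\in(0,1)$ so small that $\varrho^d\le P^{-1-\epsilon/2}$. There are at most $2P$ ends of runs, and $2P\sum_{x\ge1}\varrho^{dx}\to0$. With probability tending to one, we therefore have at every end, for every $x\le\ell$,

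$$\Big\langle a,\sum_{x'\le x}\lambda(x')\Big\rangle\le-\theta\sqrt{md'}\,x\le-\gamma mx,\qquad\gamma\triangleq\theta/\rho.$$

Let $z_x=a+\nu'\sum_{x'\le x}\lambda(x')$ and $X=\lfloor\gamma/\nu'\rfloor$. Eventually $X\le L/4$ and $\nu'X\ge\gamma/2$. For $1\le x\le X$,

$$|z_x|^2\le m(1-2\nu'\gamma x+\nu'^2x^2)\le m(1-\nu'\gamma x)<m.$$

In particular, $|z_X|\le\sqrt m(1-\gamma^2/4)$ and $|z_X|_\infty\le\rho+1$. Summation by parts gives

$$\langle a,h(1)\rangle+\nu'\sum_{x\le X}\phi_x(h(x))\ge\langle z_X,h(X+1)\rangle-\sum_{x\le X}\langle z_x,h(x+1)-h(x)\rangle.$$

Each term of the last sum is strictly dominated by the corresponding TV term, unless that difference of $h$ is zero. The other end is treated in the same way and yields a vector $z_X'$.

*The middle of a run.* Let $\delta=1-p$, so that $\mathbb E\phi_{x,i}(\pm1)\ge\delta$. Take $b=\lceil C\log(mn)\rceil$ with $C=C(p)$ large. By Hoeffding's inequality, with probability tending to one, the means of $\phi_{x,i}(1)$ and $\phi_{x,i}(-1)$ are at least $\delta/2$ in every channel and on every row or column interval of length in $[b,2b)$.

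The functions $\phi_{x,i}$ are positively homogeneous and 1-Lipschitz. Comparing $h_i$ with its mean on such an interval gives

$$\sum\phi_{x,i}(h_i(x))\ge\frac\delta2\sum|h_i(x)|-4b\sum|h_i(x+1)-h_i(x)|.$$

Partition the middle pixels $X+1,\dots,\ell-X$ into such intervals. Interpolate linearly from $z_X$ to $-z_X'$ across them, and sum by parts. The remaining terms of $Q(h)$ are then at least

$$\Big(\frac{\gamma^2}4-4\nu'b\Big)\sum|h(x+1)-h(x)|_1+\Big(\frac{\nu'\delta}2-\frac{4(\rho+1)}L\Big)\sum|h(x)|_1,$$

where the sums run over the middle. On a line without jumps, the same bound holds for the whole line. Both coefficients are eventually positive. Hence $Q(h)\ge0$, with equality only if $h$ vanishes in the middle and has zero differences near the ends. This proves assertion 1.

For assertion 2, take the stripe family with $H=1$ and a binary color $v$ with $d$ ones. It lies in $\mathcal B(L,d,P)$ and has $P/4$ free pixels. Under the uniform prior, the optimal estimator decides each free pixel by the majority of $d$ independent votes. Since $\binom d{\lceil d/2\rceil}\ge2^d/(d+1)$, each decision is wrong with probability at least

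$$\frac12\,\mathbb P\big(\mathrm{Bin}(d,p/2)=\lceil d/2\rceil\big)\ge c_p\frac{(p(2-p))^{d/2}}{d+1}\ge c_p\frac{P^{\epsilon-1}}{d+1}.$$

The decisions are independent and $d=O(\log P)$. The probability that all $P/4$ are correct therefore tends to zero. $\square$

## 5. Concluding remarks

For the blurs and cartoon images of Section 2.1, under independent impulses of small constant density, coupling the channels gives the TVL1 model an error that is exponentially small in $\min\{m,L^2\}$. Logarithmically many channels then give exact recovery, and this order is optimal. With anisotropic coupled TV and separated jumps, exact recovery persists at every salt-and-pepper density below one.

Several questions remain. The constants in Lemma 2.2 come from compactness, and we have not determined how they grow with the kernel radius. The sharp constant is known only without blur, and our dense-noise theorem does not cover the isotropic model. Independence of the impulses across channels is used throughout, so noise that destroys all channels of a pixel at once is outside the scope of these results.
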